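# Blocks estimators of cluster indices for regularly varying time series: consistency without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when sliding blocks estimators of cluster indices, with block length $r_n$ and a threshold exceeded by $k_n$ observations, are consistent for all $k_n,r_n\to\infty$ with $k_nr_n=o(n)$. The series is stationary and regularly varying, with a tail process that vanishes at infinity. The functionals are bounded, almost everywhere continuous and zero near the origin. If the series is ergodic and its maxima have the same order as for independent data, we prove that consistency is equivalent to two conditions: anticlustering, and an ergodic property of successive exceedances of a high level. Neither involves a mixing coefficient. It follows that convergence of the point process of extremes to the usual Poisson cluster limit is by itself sufficient for consistency of blocks estimators, and of the Hill estimator, at all intermediate levels. For strongly mixing series, with any rate, consistency for all such $k_n,r_n$ holds exactly when the extremal index exists and equals the candidate extremal index. If strong mixing is weakened to ergodicity, no estimator of the extremal index is universally consistent.

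## 1 Introduction

Let $X=\{X_j,j\in\mathbb Z\}$ be a stationary time series in $\mathbb R^d$, regularly varying with index $\alpha>0$, and let $w(u)=\mathbb P(|X_0|>u)$. We assume throughout that its tail process tends to zero at infinity. Large values then arrive in finite clusters, which are summarized by cluster indices. Under an anticlustering condition, these are the limits
$$
\nu^*(H)=\lim_{n\to\infty}\frac{\mathbb E[H(X_{1,r_n}/u_n)]}{r_nw(u_n)},\tag{1.1}
$$
where $X_{i,j}=(X_i,\dots,X_j)$, $r_n,u_n\to\infty$ and $r_nw(u_n)\to0$. Cissokho and Kulik [CK20] study the following examples, the last three for $d=1$:

- the candidate extremal index $\vartheta$, with $H(x)=\mathbf 1\{\sup_j|x_j|>1\}$;
- the cluster size distribution, with $H(x)=\mathbf 1\{\#\{j:|x_j|>1\}=m\}$, $m\ge1$;
- the stop-loss index, with $H(x)=\mathbf 1\{\sum_j(x_j-1)_+>\eta\}$, $\eta>0$;
- the large deviation index, with $H(x)=\mathbf 1\{\sum_jx_j>1\}$;
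- the ruin index, with $H(x)=\mathbf 1\{\sup_i\sum_{j\le i}x_j>1\}$.

Let $\hat u_n$ be the $(k_n+1)$-th largest of $|X_1|,\dots,|X_n|$. The sliding and the disjoint blocks estimators are
$$
\hat\mu_n(H)=\frac1{r_nk_n}\sum_{i=0}^{n-r_n}H\Big(\frac{X_{i+1,i+r_n}}{\hat u_n}\Big),\qquad
\hat\nu_n(H)=\frac1{k_n}\sum_{i=1}^{[n/r_n]}H\Big(\frac{X_{(i-1)r_n+1,ir_n}}{\hat u_n}\Big).\tag{1.2}
$$
We also consider the Hill estimator $\hat\gamma_n=k_n^{-1}\sum_{j=1}^n\log_+(|X_j|/\hat u_n)$. All three are set to zero if $\hat u_n=0$. A sequence $k_n$ is *intermediate* if $k_n\to\infty$ and $k_n/n\to0$. A *tuning* $(k_n,r_n)$ is *admissible* if $k_n,r_n\to\infty$ and $k_nr_n/n\to0$.

Central limit theorems for blocks estimators are proved in [DR10, CK20, DN21] under $\beta$-mixing, with rates tied to the tuning. For disjoint blocks, consistency is also known for series that have suitable $m$-dependent approximations [KS20, Chapter 10]. The first open question of [CK20, Section 5.3] asks for minimal conditions for consistency of the sliding blocks estimator.

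We answer this question for consistency under all admissible tunings. In the following summary, the functionals are bounded, almost everywhere continuous and zero near the origin.

- Suppose that $X$ is ergodic and that its maxima have the same order as for independent data. Then consistency is **equivalent** to anticlustering together with a condition that we call ergodicity of exceedances (Theorem 4.1).
- Both conditions hold whenever the point process of extremes converges to the Poisson cluster process determined by $\nu^*$. Such a limit theorem describes only finitely many large observations. Yet it implies consistency for every admissible tuning, with no further assumption on dependence (Theorem 4.3).
- For strongly mixing series, with any rate, consistency holds if and only if the extremal index exists and equals $\vartheta$ (Theorem 4.5).
- No estimator is consistent for all ergodic series whose extremal index equals $\vartheta$ (Theorem 4.6).

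The sufficiency statements also cover the Hill estimator and a class of unbounded functionals. Under the small jumps condition of [CK20], they cover the large deviation and ruin indices. The Poisson limit further yields the central limit theorem of [CK20] for monotone functionals when cluster sizes have finite variance, but only for $k_n$ below a non-explicit bound (Theorem 4.4).

The main idea is to index the data by exceedances instead of by time. An inequality valid for every stationary sequence then bounds the error at $k_n$ exceedances by the error at a fixed number of them. The number of exceedances of a deterministic threshold need not concentrate, because the random threshold compensates for its fluctuations.

Section 2 contains the notation, and Section 3 introduces the conditions. The results are stated in Section 4 and compared with earlier work in Section 5. Section 6 is devoted to the proofs.

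## 2 Preliminaries

### 2.1 Notation

For $x\in(\mathbb R^d)^{\mathbb Z}$, let $x^*=\sup_j|x_j|$, $x^*_{i,j}=\sup_{i\le l\le j}|x_l|$ and $\|x\|_1=\sum_j|x_j|$. The shifted sequence $x^{(j)}$ has coordinates $x^{(j)}_l=x_{j+l}$. The space $\ell_0$ of sequences tending to zero carries the norm $x^*$, and $\ell_1=\{x:\|x\|_1<\infty\}$. Finite vectors are padded with zeros. We write
$$
H_s(x)=H(x/s),\qquad \mathcal E(x)=\sum_j\mathbf 1\{|x_j|>1\},\qquad N_n(u)=\sum_{j=1}^n\mathbf 1\{|X_j|>u\}.
$$
The sequence $a_n$ satisfies $nw(a_n)\to1$. When $k_n$ is given, $u_n$ is any sequence with $nw(u_n)\sim k_n$. Finally, $\mathbb P_u=\mathbb P(\,\cdot\mid|X_0|>u)$, with expectation $\mathbb E_u$.

### 2.2 Tail process and cluster measure

The tail process $Y$ is the finite-dimensional limit of $X/u$ under $\mathbb P_u$ as $u\to\infty$ [BS09]. Our standing assumption is that $Y\in\ell_0$ almost surely. The following facts are in [PS18] and [KS20, Chapter 5].

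The candidate extremal index satisfies $\vartheta=\mathbb P(Y^*_{1,\infty}\le1)=\mathbb P(Y^*_{-\infty,-1}\le1)>0$. The cluster measure $\nu^*$ on $\ell_0\setminus\{0\}$ is homogeneous, $\nu^*(H_s)=s^{-\alpha}\nu^*(H)$. If $H$ is bounded, shift-invariant and zero on $\{x^*\le\epsilon\}$, then
$$
\nu^*(H)=\epsilon^{-\alpha}\mathbb E[H(\epsilon Y)\mathbf 1\{Y^*_{-\infty,-1}\le1\}].
$$
If $f$ is bounded or non-negative and vanishes on $\{|x_0|\le\delta\}$, then
$$
\nu(f):=\delta^{-\alpha}\mathbb E[f(\delta Y)]=\nu^*(\Sigma f),\qquad\text{where }\ \Sigma f(x)=\sum_jf(x^{(j)}).\tag{2.1}
$$
In particular, $\nu^*(\mathcal E)=1$ and $\nu^*(\mathcal E^2)=\sum_j\mathbb P(|Y_j|>1)$.

We say that $X$ has *extremal index* $\theta$ if $\mathbb P(X^*_{1,n}\le xa_n)\to\exp(-\theta x^{-\alpha})$ for all $x>0$. It may differ from $\vartheta$ [Smi88].

### 2.3 Classes of functions

- $\mathcal L$ consists of the bounded Lipschitz functions of finitely many coordinates. The subclass $\mathcal L_0$ consists of those that vanish on $\{|x_0|\le\delta\}$ for some $\delta>0$.
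- $\mathcal U$ consists of the measurable, shift-invariant, $\nu^*$-almost everywhere continuous functionals on $\ell_0$ such that $|H(x)|\le C\sum_j|x_j|^q\mathbf 1\{|x_j|>\epsilon\}$ for some $C,\epsilon>0$ and $0\le q<\alpha$.
- $\mathcal A$ consists of the bounded elements of $\mathcal U$. For bounded $H$, the growth condition just says that $H$ vanishes near zero.
- $\mathcal B$ consists of the indicators $\mathbf 1\{K>1\}$, where $K$ is shift-invariant and Lipschitz on $\ell_1$, $K(0)=0$ and $\nu^*(\{x\in\ell_1:K(x)=1\})=0$.

By homogeneity of $\nu^*$, the first three examples of the introduction belong to $\mathcal A$ and the last two to $\mathcal B$.

## 3 Anticlustering and ergodicity of exceedances

### 3.1 Anticlustering condition

**Definition 3.1** ([DH95]). Let $r_n,u_n\to\infty$ and $r_nw(u_n)\to0$. Condition $\mathcal{AC}(r_n,u_n)$ holds if, for all $s,t>0$,
$$
\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\max_{m\le|j|\le r_n}|X_j|>su_n\ \Big|\ |X_0|>tu_n\Big)=0.
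$$
We write $\mathcal{AC}$ when this is true for all such sequences.

Under $\mathcal{AC}(r_n,u_n)$, the limit (1.1) holds for every $H\in\mathcal A$; see [CK20, Proposition 3.4] or [KS20, Theorem 6.2.5].

For the class $\mathcal B$ we use the small jumps condition $\mathrm{ANSJB}(r_n,u_n)$ of [CK20]. It requires that, for all $\eta>0$,
$$
\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{\mathbb P\big(\sum_{j=1}^{r_n}|X_j|\mathbf 1\{|X_j|\le\epsilon u_n\}>\eta u_n\big)}{r_nw(u_n)}=0.
$$
The two conditions together imply $\nu^*(\|x\|_1>1)<\infty$ [CK20, Lemma 3.8].

Anticlustering can be read off the block maxima. Put $\vartheta(r,u)=\mathbb P(X^*_{1,r}>u)/(rw(u))$.

**Lemma 3.2.** *Condition $\mathcal{AC}$ holds if and only if*
$$
\vartheta(r_n,u_n)\to\vartheta\quad\text{whenever }r_n,u_n\to\infty\text{ and }r_nw(u_n)\to0.\tag{3.1}
$$

### 3.2 Order of the maximum

We always have $X^*_{1,n}=O_P(a_n)$. The next condition is the matching lower bound. It holds whenever $X$ has a positive extremal index.

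**Definition 3.3.** Condition $\mathcal M$ holds if $\lim_{\epsilon\to0}\limsup_n\mathbb P(X^*_{1,n}\le\epsilon a_n)=0$.

**Lemma 3.4.** *Suppose that $\mathbb P(X^*_{1,n}\le xa_n)\to\mathbb E[\exp(-\Lambda\vartheta x^{-\alpha})]$ for all $x>0$, where $\Lambda>0$ is a random variable with mean one. Then $\mathcal{AC}$ and $\mathcal M$ hold.*

### 3.3 Ergodicity of exceedances

Under $\mathbb P_u$, let $0=\tau_0<\tau_1<\cdots$ be the successive times at which $|X_j|>u$. They are finite by the Poincaré recurrence theorem. For $h\in\mathcal L$ and $J\ge1$, set
$$
e_J(u,h)=\mathbb E_u\Big|\frac1J\sum_{i=0}^{J-1}h(X^{(\tau_i)}/u)-\mathbb E[h(Y)]\Big|.
$$

**Definition 3.5.** Condition $\mathcal{EE}$ holds if $\lim_{J\to\infty}\limsup_{u\to\infty}e_J(u,h)=0$ for all $h\in\mathcal L$.

The order of the limits matters: $J$ is fixed while the threshold grows. The summands form a stationary sequence under $\mathbb P_u$. Hence $\mathcal{EE}$ holds, for instance, if the upper limit in $u$ of their covariance at lag $i$ tends to zero as $i\to\infty$.

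The corresponding sum over a sample is
$$
S_n(u,h)=\sum_{j=1}^n\big\{h(X^{(j)}/u)-\mathbb E[h(Y)]\big\}\mathbf 1\{|X_j|>u\}.
$$
The two quantities control each other under stationarity alone.

**Proposition 3.6.** *For $h\in\mathcal L$ with $0\le h\le1$, all $u>0$ and all $n,J\ge1$,*
$$
\mathbb E|S_n(u,h)|\le nw(u)\,e_J(u,h)+J,\tag{3.2}
$$
$$
nw(u)\,e_J(u,h)\le\mathbb E|S_n(u,h)|+4\,\mathbb E\big[N_n(u)\min\{N_n(u)/J,1\}\big].\tag{3.3}
$$

**Proposition 3.7.** *Consider the following statements.*

(a) *Condition $\mathcal{EE}$ holds.*

(b) *$S_n(u_n,h)=o_P(nw(u_n))$ for all $h\in\mathcal L$ and all $u_n\to\infty$ with $nw(u_n)\to\infty$.*

(c) *For all $h\in\mathcal L$ and $\eta>0$, with $T$ running through the integers,*
$$
\lim_{T\to\infty}\limsup_{u\to\infty}\mathbb P\big(|S_{[T/w(u)]}(u,h)|>\eta T\big)=0.
$$

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *Under $\mathcal{AC}$, all three are equivalent.*

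## 4 Consistency of blocks estimators

### 4.1 Main result

Recall that $X$ is stationary and regularly varying, with $Y\in\ell_0$ almost surely.

**Theorem 4.1.**

(i) *Assume $\mathcal M$ and $\mathcal{EE}$, and let $k_n$ be intermediate. Then $\hat\gamma_n\to1/\alpha$ in probability. If $(k_n,r_n)$ is admissible and $\mathcal{AC}(r_n,u_n)$ holds, then*
$$
\hat\mu_n(H)\xrightarrow{\ \mathbb P\ }\nu^*(H),\qquad\hat\nu_n(H)\xrightarrow{\ \mathbb P\ }\nu^*(H)\tag{4.1}
$$
*for all $H\in\mathcal U$. If $\mathrm{ANSJB}(r_n,u_n)$ also holds, then (4.1) holds for all $H\in\mathcal B$.*

(ii) *Let $X$ be ergodic. Suppose that $\hat\mu_n(H)\to\nu^*(H)$ in probability for all $H\in\mathcal A$ and all admissible tunings. Then $\mathcal{AC}$ holds. If $\mathcal M$ holds, then so does $\mathcal{EE}$.*

*In particular, for an ergodic series satisfying $\mathcal M$, the sliding blocks estimator is consistent for all $H\in\mathcal A$ and all admissible tunings if and only if $\mathcal{AC}$ and $\mathcal{EE}$ hold.*

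**Remark 4.2.** Condition $\mathcal M$ cannot be omitted from (i). Let $Z_j$ be i.i.d. standard Pareto. Toss one fair coin, and set either $X_j=Z_j$ for all $j$, or $X_j=\max(Z_j,Z_{j-1})^{1/2}$ for all $j$. The second outcome has vanishing $\mathbb P_u$-probability as $u\to\infty$. So $\mathcal{AC}$ and $\mathcal{EE}$ hold, and $\vartheta=1$. On that outcome, however, the estimator of $\vartheta$ tends to $1/2$.

### 4.2 From point processes to estimators

Let $\Lambda>0$ be a random variable with mean one. Given $\Lambda$, let $\Pi$ be a Poisson process with mean measure $\Lambda\nu^*$. We say that $\mathcal{PP}(\Lambda)$ holds if
$$
\sum_{j=1}^nf(X^{(j)}/a_n)\xrightarrow{\ d\ }\Pi(\Sigma f)\qquad\text{for all }f\in\mathcal L_0.\tag{4.2}
$$
Condition $\mathcal{PP}(1)$ is the usual Poisson cluster limit. In particular, it holds if the point process of disjoint blocks, scaled by $a_n$ and taken modulo shifts, converges to the Poisson process with mean measure $\nu^*$, as in [BPS18, Theorem 3.6]. Indeed, $\Sigma f$ is continuous and vanishes near zero. For block lengths $r_n\to\infty$ with $r_n=o(n)$, the block edges contribute $O(1/r_n+r_n/n)$ in mean.

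**Theorem 4.3.** *Condition $\mathcal{PP}(\Lambda)$ implies $\mathcal{AC}$, $\mathcal M$ and $\mathcal{EE}$. Hence it implies consistency of the Hill estimator for every intermediate sequence, and (4.1) for all $H\in\mathcal U$ and all admissible tunings. For tunings satisfying $\mathrm{ANSJB}(r_n,u_n)$, it also implies (4.1) for $H\in\mathcal B$.*

**Theorem 4.4.** *Assume $\mathcal{PP}(1)$ and $\sum_j\mathbb P(|Y_j|>1)<\infty$. Let $H\in\mathcal A$ be such that $s\mapsto H_s(x)$ is non-increasing for every $x$. Let $r_n\to\infty$ and $r_n/n\to0$. There is a sequence $\bar k_n\to\infty$, depending on $X$, $H$ and $(r_n)$, such that whenever $k_n\to\infty$ and $k_n\le\bar k_n$,*
$$
\sqrt{k_n}\{\hat\mu_n(H)-\nu^*(H)\}\xrightarrow{\ d\ }N\big(0,\nu^*(\{H-\nu^*(H)\mathcal E\}^2)\big),\qquad
\sqrt{k_n}\{\hat\mu_n(H)-\hat\nu_n(H)\}\xrightarrow{\ \mathbb P\ }0.
$$

Thus, for slowly growing $k_n$, the equality of variances found in [CK20] follows from the Poisson limit. Since $\bar k_n$ is not explicit, this result does not replace [CK20, Theorem 4.3].

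### 4.3 Strong mixing without a rate

**Theorem 4.5.** *Let $X$ be strongly mixing.*

(i) *The following statements are equivalent:*

- *$\hat\mu_n(H)$ is consistent for all $H\in\mathcal A$ and all admissible tunings;*
- *$\mathcal{AC}$ holds;*
- *$X$ has extremal index $\vartheta$.*

(ii) *For a single intermediate sequence $k_n$, the assumptions $\mathcal M$ and $\mathcal{EE}$ in Theorem 4.1(i) may be replaced by the assumption that $N_n(su_n)/k_n\to s^{-\alpha}$ in probability for all $s>0$.*

### 4.4 Ergodicity alone

For $C>0$, let $\mathcal C(C)$ be the class of non-negative ergodic series that satisfy our standing assumptions with $\alpha=1$, have extremal index $\vartheta$, and obey the bias bound
$$
|\vartheta(r,u)-\vartheta|\le C(1/r+r/u),\qquad r\in\mathbb N,\ u\ge1.
$$
By Lemma 3.4, all these series satisfy $\mathcal{AC}$ and $\mathcal M$.

**Theorem 4.6.**

(i) *No sequence of estimators of $\vartheta$ is consistent for every series in $\bigcup_C\mathcal C(C)$.*

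(ii) *There is a constant $C_0$ such that, for every admissible deterministic tuning, the sliding blocks estimator of $\vartheta$ is inconsistent for some series in $\mathcal C(C_0)$.*

(iii) *For each given $C$, a sliding blocks estimator with data-driven threshold and block length converges almost surely to $\vartheta$ for every series in $\mathcal C(C)$.*

### 4.5 Examples

**Example 4.7** (Markov chains). A stationary, aperiodic Harris recurrent chain is strongly mixing [Bra05]. Theorem 4.5 therefore applies to every function of such a chain that satisfies our standing assumptions. No drift condition is required.

**Example 4.8** (Linear processes). Let $X_j=\sum_ic_iZ_{j-i}$ with $c_0\ne0$. Here the $Z_j$ are i.i.d. and regularly varying with index $\alpha$, and centered if $\alpha>1$. If $\sum_i|c_i|^\delta<\infty$ for some $0<\delta<\alpha$ with $\delta\le2$, then $\mathcal{PP}(1)$ holds by [BPS18, Proposition 3.8]. So Theorem 4.3 applies, also under long memory.

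**Example 4.9** (A series determined by two observations). Let $U,V$ be independent and uniform on $[0,1]$, and let $\beta$ be irrational. Set $X_j=\{U+jV+j^2\beta\}^{-1/\alpha}$, where the braces denote the fractional part. This stationary series has a rotation as a factor, so it is not even weakly mixing.

The $X_j$ are pairwise independent Pareto variables. Hence $Y_j=0$ for $j\ne0$, the union bound gives $\mathcal{AC}$, and Chebyshev's inequality gives $\mathcal M$. In $S_{[T/w(u)]}(u,h)$ we may replace all arguments of $h$ except the central one by zero, with an $L^1$ error that vanishes as $u\to\infty$. Chebyshev's inequality then gives Proposition 3.7(c). Thus Theorem 4.1(i) applies to every admissible tuning.

## 5 Comments and extensions

### 5.1 Existing results

**Consistency.** For independent data, the Hill estimator is consistent along every intermediate sequence [Mas82]. Dependent versions are given in [Hsi91, RS98, MW16], and results for cluster indices in [KS20, BW22]. They use mixing conditions at the intermediate level, or approximation by simpler series. Long memory linear processes are studied through reduction principles in [SOS25, SOS26]. We know of no earlier result that derives consistency at all intermediate levels from the point process limit alone, and of no converse like Theorem 4.1(ii).

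**Sliding and disjoint blocks.** Their variances are compared in [DN21, CK20], and their difference is expanded in [ChK23]. These second order results need assumptions that we do not make, and ours do not imply them.

**Methods.** Inequality (3.2) uses the familiar averaging step from proofs of the mean ergodic theorem, applied to Kakutani's induced transformation [Kak43]. The link between anticlustering and convergence of the cluster measure is discussed in [PS18, Section 4]. The fact that a random threshold can remove an effect of long memory was observed for stochastic volatility models in [KS11]. The contrast in Theorem 4.6 parallels density estimation from ergodic data [AN98, NMK98], and the selection rule in its proof adapts that of Lepski [Lep90].

### 5.2 Open questions

- What is the criterion for consistency when $\mathcal M$ fails and the series is not strongly mixing?
- Which quantitative form of $\mathcal{EE}$ gives an explicit $\bar k_n$ in Theorem 4.4?

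## 6 Proofs

Sections 6.1 and 6.2 prove the statements of Section 3. Sections 6.3 and 6.4 reduce blocks to fixed windows and deal with the random threshold. The theorems are proved in Sections 6.5–6.8. By linearity, we may assume $0\le h\le1$ when studying $e_J(u,h)$ and $S_n(u,h)$.

### 6.1 Anticlustering

Let $p_j(u)=\mathbb P_u(X^*_{1,j}\le u)$, with $p_0=1$. Decomposing according to the last exceedance gives
$$
\vartheta(r,u)=\frac1r\sum_{j=0}^{r-1}p_j(u).
$$
Since $p_j(u)$ is non-increasing in $j$, the function $\vartheta(r,u)$ is non-increasing in $r$. Moreover, $p_j(u)\to\mathbb P(Y^*_{1,j}\le1)$ as $u\to\infty$, and this limit decreases to $\vartheta$. Hence $\limsup_n\vartheta(r_n,u_n)\le\vartheta$ whenever $r_n,u_n\to\infty$.

*Proof of Lemma 3.2.* Condition $\mathcal{AC}$ implies (3.1) by (1.1). Conversely, (3.1) gives
$$
p_{r_n}(u_n)\ge2\vartheta(2r_n,u_n)-\vartheta(r_n,u_n)\to\vartheta.
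$$
For $m<m'<r$, decomposing according to the last exceedance before time $m$ yields
$$
\mathbb P_u(X^*_{m,r}>u)\le\mathbb P_u(X^*_{m,m'}>u)+m\{p_{m'-m}(u)-p_r(u)\}.
$$
Take $(r,u)=(r_n,u_n)$. Let $n\to\infty$ and then $m'\to\infty$. The upper limit is at most $\mathbb P(Y^*_{m,\infty}>1)$, which tends to zero as $m\to\infty$.

Time reversal changes neither $\vartheta(r,u)$ nor $\vartheta$, so the same argument covers negative lags. For unequal levels $su_n$ and $tu_n$, apply the result at the level $\min(s,t)u_n$ and use regular variation. ∎

*Proof of Lemma 3.4.* Condition $\mathcal M$ follows from $\Lambda>0$. Fix $\delta>0$ and put $l=[\delta/w(u)]$. As $u\to\infty$, we have $u/a_l\to\delta^{-1/\alpha}$, and therefore
$$
\vartheta(l,u)\to\delta^{-1}\mathbb E[1-e^{-\Lambda\vartheta\delta}].
$$
By monotonicity in $r$, this limit is a lower bound for $\liminf_n\vartheta(r_n,u_n)$ in (3.1). It tends to $\vartheta$ as $\delta\to0$. Lemma 3.2 concludes the proof. ∎

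### 6.2 Sums over exceedances

*Proof of Proposition 3.6.* Put $g_j=h(X^{(j)}/u)-\mathbb E[h(Y)]$, so that $|g_j|\le1$. Let $t_1<t_2<\cdots$ be the positive exceedance times, and let $N=N_n(u)$. On $\{N\ge1\}$ there are almost surely infinitely many such times. Shifting a sum by $i$ places changes it by at most $2i$. Consequently,
$$
\Big|\sum_{l=1}^Ng_{t_l}\Big|\le J+\sum_{l=1}^N\Big|\frac1J\sum_{i=0}^{J-1}g_{t_{l+i}}\Big|.
$$
By stationarity, the last sum has expectation $nw(u)e_J(u,h)$. This proves (3.2).

For (3.3), partition $\mathbb Z$ into intervals of length $n$, with a uniformly distributed offset independent of $X$. The series and the partition are jointly stationary. For an exceedance time $j$, let $N(j)$ be the number of exceedances in its interval, and let $\bar g_j$ be the average of $g$ over them.

The differences $g_j-\bar g_j$ sum to zero over the exceedances in each interval. The times $\tau_0,\dots,\tau_{J-1}$ contain all exceedances of the intervals that they meet, except possibly for the first and the last interval. Hence
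$$
\Big|\sum_{i<J}g_{\tau_i}\Big|\le\sum_{i<J}|\bar g_{\tau_i}|+2\min\{N(\tau_0),J\}+2\min\{N(\tau_{J-1}),J\}.
$$
The shift by $\tau_1$ preserves the joint conditional law given $|X_0|>u$, because it is the induced transformation on this event. Therefore
$$
e_J(u,h)\le\mathbb E_u|\bar g_0|+4\,\mathbb E_u[\min\{N(0)/J,1\}].
$$
Now average over the position of $0$ in its interval. This gives $nw(u)\mathbb E_u|\bar g_0|=\mathbb E|S_n(u,h)|$, and
$$
nw(u)\,\mathbb E_u[\min\{N(0)/J,1\}]=\mathbb E[N_n(u)\min\{N_n(u)/J,1\}].\qquad∎
$$

**Lemma 6.1.** *Let $\bar N_n(u)=N_n(u)/(nw(u))$. Under $\mathcal{AC}$,*
$$
\lim_{M\to\infty}\limsup_{u\to\infty}\ \sup_{n\ge1/(2w(u))}\mathbb E\big[\bar N_n(u)\mathbf 1\{\bar N_n(u)>M\}\big]=0.
$$

*Proof.* Fix $\eta>0$. Since $\nu^*(\mathcal E)=1$, there is $m$ with $\nu^*(\mathcal E\wedge m)>1-\eta$. By (1.1), along all sequences as in (3.1),
$$
\frac{\mathbb E[(N_{r_n}(u_n)-m)_+]}{r_nw(u_n)}\to1-\nu^*(\mathcal E\wedge m)<\eta.\tag{6.1}
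$$
Hence there is $\delta\in(0,1/2)$ such that, for $r=[\delta/w(u)]$ and all large $u$,
$$
\mathbb E[(N_r(u)-m)_+]\le\eta rw(u).
$$
Otherwise a diagonal sequence with $\delta\to0$ would contradict (6.1).

For $n\ge1/(2w(u))$, cover $\{1,\dots,n\}$ by at most $2n/r$ blocks of length $r$. Adding the bounds for these blocks gives $\mathbb E[(\bar N_n(u)-4m/\delta)_+]\le2\eta$ for large $u$. Finally, use $y\mathbf 1\{y>2c\}\le2(y-c)_+$. ∎

*Proof of Proposition 3.7.* For (a) $\Rightarrow$ (b), divide (3.2) by $nw(u_n)$. Then let $n\to\infty$ and afterwards $J\to\infty$.

Suppose that (c) fails. Then there are $T_l,v_l\to\infty$ such that $n_l=[T_l/w(v_l)]$ is increasing and $S_{n_l}(v_l,h)/T_l$ does not tend to zero in probability. Put $u_{n_l}=v_l$, and choose $u_n$ with $nw(u_n)\sim\sqrt n$ for the other $n$. This contradicts (b).

Now assume (c) and $\mathcal{AC}$, and take $n=[T/w(u)]$. Since $|S_n(u,h)|\le N_n(u)$, Lemma 6.1 strengthens (c) to
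$$
\lim_{T\to\infty}\limsup_{u\to\infty}\frac{\mathbb E|S_n(u,h)|}{nw(u)}=0.
$$
By (3.3), for every $M>0$,
$$
e_J(u,h)\le\frac{\mathbb E|S_n(u,h)|}{nw(u)}+\frac{4M^2T}J+4\,\mathbb E\big[\bar N_n(u)\mathbf 1\{\bar N_n(u)>M\}\big].
$$
Letting $u$, $J$, $T$ and $M$ tend to infinity, in this order, proves (a). ∎

### 6.3 From blocks to fixed windows

**Lemma 6.2.** *Let $H\in\mathcal A$ be Lipschitz. There are $f_m\in\mathcal L_0$ such that $\Sigma f_m\to H$ in $L^1(\nu^*)$ and the following holds. If $r_n/n\to0$ and $\mathcal{AC}(r_n,u_n)$ holds, then*
$$
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1{nw(u_n)}\mathbb E\Big|\frac1{r_n}\sum_{i=0}^{n-r_n}H(X_{i+1,i+r_n}/u_n)-\sum_{j=1}^nf_m(X^{(j)}/u_n)\Big|=0.
$$
*The same is true with the sum over disjoint blocks in place of the first term. It is not required that $nw(u_n)\to\infty$.*

*Proof.* Suppose that $H$ vanishes on $\{x^*\le\epsilon\}$ and has Lipschitz constant $L$. Take a Lipschitz function $\phi:\mathbb R^d\to[0,1]$ equal to $0$ for $|y|\le\epsilon/2$ and to $1$ for $|y|\ge\epsilon$. Define
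$$
f_m(x)=\frac{H(x_{-m,m})\,\phi(x_0)}{1\vee\sum_{|l|\le m}\phi(x_l)}.
$$
If $H(x)\ne0$, then $\sum_l\phi(x_l)\ge1$. So for every $x\in\ell_0$,
$$
H(x)=\sum_j\frac{H(x)\,\phi(x_j)}{1\vee\sum_l\phi(x_l)}.\tag{6.2}
$$
It follows that $\Sigma f_m\to H$ pointwise. The bound $|\Sigma f_m|\le\|H\|_\infty\mathcal E_{\epsilon/2}$ gives convergence in $L^1(\nu^*)$.

Apply (6.2) to $X_{1,r}/u$, and compare its $j$-th term with $f_m(X^{(j)}/u)$. Both vanish unless $|X_j|>\epsilon u/2$. Let $0<\eta<\epsilon/2$ and $m<j\le r-m$. The two terms differ by at most $L\eta$, unless $|X_l|>\eta u$ for some $l$ with $m<|l-j|\le r$. Hence
$$
\frac{\mathbb E\big|H(X_{1,r}/u)-\sum_{j=1}^rf_m(X^{(j)}/u)\big|}{r\,w(\epsilon u/2)}
\le L\eta+2\|H\|_\infty\Big\{\frac{2m}r+\mathbb P_{\epsilon u/2}\Big(\max_{m<|l|\le r}|X_l|>\eta u\Big)\Big\}.
$$
For $(r,u)=(r_n,u_n)$, the right-hand side vanishes as $n\to\infty$, $m\to\infty$ and $\eta\to0$, in this order.

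Sum this bound over the blocks. In both schemes, every $j$ at distance at least $r_n$ from the ends of the sample receives total weight one. The remaining indices contribute $O(r_nw(u_n))=o(nw(u_n))$ in mean. ∎

### 6.4 Random thresholds

Put $\zeta_n=\hat u_n/u_n$.

**Lemma 6.3.** *Under $\mathcal M$, we have $\zeta_n+1/\zeta_n=O_P(1)$ for every intermediate $k_n$.*

*Proof.* Markov's inequality gives $\mathbb P(\zeta_n>C)\le nw(Cu_n)/k_n\to C^{-\alpha}$.

For the lower bound, take $2k_n$ disjoint blocks of length $l_n=[n/(2k_n)]$. If $\zeta_n\le\epsilon$, at least $k_n$ of them contain no exceedance of $\epsilon u_n$. Hence
$$
\mathbb P(\zeta_n\le\epsilon)\le2\,\mathbb P(X^*_{1,l_n}\le\epsilon u_n).
$$
Since $u_n/a_{l_n}\to2^{1/\alpha}$, Condition $\mathcal M$ applies. ∎

**Lemma 6.4.** *Let $\mu_n$ be finite random measures on $\ell_0$, and let $0\le\Lambda_n=O_P(1)$. Suppose that $\mu_n(H)=\Lambda_n\nu^*(H)+o_P(1)$ for all Lipschitz $H\in\mathcal A$. Then, for all $H\in\mathcal A$ and all random $s_n>0$ with $s_n+1/s_n=O_P(1)$,*
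$$
\mu_n(H_{s_n})=\Lambda_ns_n^{-\alpha}\nu^*(H)+o_P(1).
$$

*Proof.* Let $H$ vanish on $\{x^*\le\epsilon\}$, and set
$$
H^+(x)=\sup_{y\in\ell_0}\{H(y)-L(x-y)^*\},\qquad H^-(x)=\inf_{y\in\ell_0}\{H(y)+L(x-y)^*\}.
$$
These functionals are bounded, shift-invariant and $L$-Lipschitz, and $H^-\le H\le H^+$. For large $L$ they vanish on $\{x^*\le\epsilon/2\}$. As $L\to\infty$ they converge to $H$ at its continuity points, so $\nu^*(H^+-H^-)\to0$.

Take a Lipschitz function $\psi$ with $\mathbf 1_{(\epsilon/4,\infty)}\le\psi\le\mathbf 1_{(\epsilon/8,\infty)}$, and put
$$
G(x)=\min\{2\|H\|_\infty,L\eta x^*\}\,\psi(x^*).
$$
If $|1/s-1|\le\eta\le1$, then $H^--G\le H_s\le H^++G$. For fixed $L$, we have $\nu^*(G)\to0$ as $\eta\to0$.

Thus all $H_s$ with $s$ near $1$ lie between two Lipschitz elements of $\mathcal A$ whose integrals are as close as we wish. The same holds near any $s_0>0$, because $H_{s_0}\in\mathcal A$. Covering a compact range of $s$ by finitely many such neighbourhoods proves the lemma. ∎

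### 6.5 Proof of Theorem 4.1

Let $\tilde\mu_n$ be defined as $\hat\mu_n$, with $u_n$ in place of $\hat u_n$. Then $\hat\mu_n(H)=\tilde\mu_n(H_{\zeta_n})$.

**Part (i).** We write the proof for sliding blocks. It is identical for disjoint blocks. Conditions $\mathcal M$ and $\mathcal{EE}$ are used only through Lemma 6.3 and Proposition 3.7, which give
$$
\zeta_n+1/\zeta_n=O_P(1),\qquad S_n(\delta u_n,h)=o_P(k_n)\quad\text{for all }\delta>0,\ h\in\mathcal L.\tag{6.3}
$$

*Step 1: fixed windows.* Let $V_n(s)=N_n(su_n)/k_n$ and $\Lambda_n=V_n(1)$. For each $s$, the means of $V_n(s)$ are bounded. Applying (6.3) to $h(\delta\,\cdot)$ gives
$$
\frac1{k_n}\sum_{j=1}^nh(X^{(j)}/u_n)\mathbf 1\{|X_j|>\delta u_n\}=V_n(\delta)\,\mathbb E[h(\delta Y)]+o_P(1).
$$
For $s>\delta$, approximate $\mathbf 1\{|x_0|>s\}$ from above and below by elements of $\mathcal L$. This yields $V_n(s)=(\delta/s)^\alpha V_n(\delta)+o_P(1)$. Since $\delta$ is arbitrary,
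$$
V_n(s)=\Lambda_ns^{-\alpha}+o_P(1),\qquad\frac1{k_n}\sum_{j=1}^nf(X^{(j)}/u_n)=\Lambda_n\nu(f)+o_P(1)\tag{6.4}
$$
for all $s>0$ and $f\in\mathcal L_0$. By monotonicity, the first relation is locally uniform in $s$.

We have $V_n(\zeta_n)\le1\le V_n(s)$ for $s<\zeta_n$. Together with (6.3) and (6.4), this gives
$$
\Lambda_n\zeta_n^{-\alpha}\xrightarrow{\ \mathbb P\ }1.\tag{6.5}
$$

*Step 2: additive functionals.* By (6.4) and (6.5), $N_n(s\hat u_n)/k_n\to s^{-\alpha}$ in probability for every $s>0$. Hence
$$
\frac1{k_n}\sum_{j=1}^ng(|X_j|/\hat u_n)\xrightarrow{\ \mathbb P\ }\int_0^\infty g(y)\,\alpha y^{-\alpha-1}\,dy\tag{6.6}
$$
for bounded continuous $g$ vanishing near zero.

This extends to continuous $g$ vanishing near zero with $g(y)=O(y^q)$, $0\le q<\alpha$. Indeed, on $\{\zeta_n\ge1/C\}$ the terms with $|X_j|>M\hat u_n$ contribute at most a constant times
$$
\frac{C^q}{k_n}\sum_{j=1}^n(|X_j|/u_n)^q\,\mathbf 1\{|X_j|>Mu_n/C\}.
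$$
By Karamata's theorem, the mean of this expression tends to $\alpha(\alpha-q)^{-1}C^\alpha M^{q-\alpha}$, which vanishes as $M\to\infty$. Taking $g=\log_+$ proves consistency of the Hill estimator.

*Step 3: the class $\mathcal A$.* Lemma 6.2, (2.1) and (6.4) give $\tilde\mu_n(H)=\Lambda_n\nu^*(H)+o_P(1)$ for Lipschitz $H\in\mathcal A$. By Lemma 6.4 and (6.5), for every $H\in\mathcal A$,
$$
\hat\mu_n(H)=\Lambda_n\zeta_n^{-\alpha}\nu^*(H)+o_P(1)=\nu^*(H)+o_P(1).
$$

*Step 4: the class $\mathcal U$.* Choose $g\ge0$ as in Step 2 such that $|H|\le G$, where $G(x)=\sum_jg(|x_j|)$. Let $H^M$ be $H$ truncated at $\pm M$. Then $H^M$ and $G\wedge M$ belong to $\mathcal A$, and $|H-H^M|\le G-G\wedge M$.

The variable $\hat\mu_n(G)$ is at most the left-hand side of (6.6), whose limit is $\nu^*(G)<\infty$. Therefore
$$
\hat\mu_n(|H-H^M|)\le\nu^*(G-G\wedge M)+o_P(1).
$$
Apply Step 3 to $H^M$ and let $M\to\infty$.

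*Step 5: the class $\mathcal B$.* Let $H=\mathbf 1\{K>1\}$, where $K$ has Lipschitz constant $L$. Let $K^\epsilon(x)$ be the value of $K$ after the coordinates with $|x_j|\le\epsilon$ are set to zero. For $\eta\in(0,1/4)$, choose continuous functions with
$$
\mathbf 1_{(1+2\eta,\infty)}\le\psi_-\le\mathbf 1_{(1+\eta,\infty)},\qquad\mathbf 1_{(1-\eta,\infty)}\le\psi_+\le\mathbf 1_{(1-2\eta,\infty)}.
$$
Then $\psi_\pm(K^\epsilon)\in\mathcal A$, and
$$
\psi_-(K^\epsilon)-R\le H\le\psi_+(K^\epsilon)+R,\qquad R(x)=\mathbf 1\Big\{L\sum_j|x_j|\mathbf 1\{|x_j|\le\epsilon\}>\eta\Big\}.
$$
On $\{1/C\le\zeta_n\le C\}$ we have $\hat\mu_n(R)\le\tilde\mu_n(R')$, where $R'$ is defined as $R$ with $(C\epsilon,\eta/C)$ in place of $(\epsilon,\eta)$. By ANSJB, $\lim_{\epsilon\to0}\limsup_n\mathbb E[\tilde\mu_n(R')]=0$.

Since $\nu^*(\|x\|_1>1)<\infty$ and $\nu^*$ is homogeneous, dominated convergence gives $\nu^*(\psi_\pm(K^\epsilon))\to\nu^*(\psi_\pm(K))$ as $\epsilon\to0$. These limits tend to $\nu^*(H)$ as $\eta\to0$. Step 3 now gives (4.1).

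**Part (ii).** Apply Lemma 6.4 to $\hat\mu_n$, with $\Lambda_n=1$ and $s_n=1/\zeta_n$. Along any subsequence on which $\zeta_n+1/\zeta_n=O_P(1)$, we obtain
$$
\tilde\mu_n(H)=\zeta_n^\alpha\nu^*(H)+o_P(1),\qquad H\in\mathcal A.\tag{6.7}
$$

*Necessity of $\mathcal{AC}$.* Let $b_l,v_l\to\infty$, with $b_l$ integers and $b_lw(v_l)\to0$. Fix $l$ and use
$$
(k_n,r_n,u_n)=([nw(v_l)],b_l,v_l).
$$
By the ergodic theorem and its Glivenko–Cantelli corollary, almost surely as $n\to\infty$,
$$
\big|\tilde\mu_n(\mathbf 1\{x^*>1\})-\vartheta(b_l,v_l)\big|+\sup_{s>0}\Big|V_n(s)-\frac{w(sv_l)}{w(v_l)}\Big|\to0.
$$
Choose increasing $n_l$ such that $n_lw(v_l)\ge l$ and this error is at most $1/l$ with probability at least $1-1/l$. Use the above values at $n=n_l$, and $k_n=r_n=[n^{1/3}]$ elsewhere. This tuning is admissible.

Along $n_l$ we have $V_n(s)\to s^{-\alpha}$, and hence $\zeta_n\to1$, in probability. Now (6.7) gives $\vartheta(b_l,v_l)\to\vartheta$. By Lemma 3.2, $\mathcal{AC}$ holds.

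*Necessity of $\mathcal{EE}$.* Assume $\mathcal M$. Let $u_n$ be as in Proposition 3.7(b), and take $k_n=[nw(u_n)]$ and $r_n=[\sqrt{n/k_n}]$. By Lemma 6.3, (6.7) holds along the whole sequence.

Put $f=\{h-\mathbb E[h(Y)]\}\mathbf 1\{|x_0|>1\}$ and $F=\Sigma f$. Then $|F|\le\mathcal E$, and $\nu^*(F)=0$ by (2.1). The truncation $F^M$ belongs to $\mathcal A$, and $|F-F^M|\le(\mathcal E-M)_+$. As in (6.1), both $\limsup_n\mathbb E[\tilde\mu_n(|F-F^M|)]$ and $|\nu^*(F^M)|$ are at most $1-\nu^*(\mathcal E\wedge M)$. This bound vanishes as $M\to\infty$. So (6.7) yields $\tilde\mu_n(F)=o_P(1)$.

Finally, $h$ depends on finitely many coordinates. Thus only indices near the ends of a block or of the sample distinguish $\tilde\mu_n(F)$ from $S_n(u_n,h)/k_n$, and
$$
\mathbb E\big|\tilde\mu_n(F)-S_n(u_n,h)/k_n\big|=O(1/r_n+r_n/n).
$$
This proves Proposition 3.7(b). Since $\mathcal{AC}$ holds, $\mathcal{EE}$ follows. ∎

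### 6.6 Proof of Theorems 4.3 and 4.4

By linearity, (4.2) holds jointly for finitely many $f$. It extends to $f=h\,\mathbf 1\{|x_0|>s\}$ with $h\in\mathcal L$ and $s>0$, because smoothing the indicator produces an arbitrarily small $L^1$ error on both sides. We may also replace $a_n$ by any $a_n'\sim a_n$, since regular variation gives $\mathbb E|f(X/a_n)-f(X/a_n')|=o(1/n)$.

*Proof of Theorem 4.3.* We have $N_n(xa_n)\to\Pi(\mathcal E_x)$ in distribution. The probabilities of the value zero converge, so Lemma 3.4 gives $\mathcal{AC}$ and $\mathcal M$.

Let $f=\{h-\mathbb E[h(Y)]\}\mathbf 1\{|x_0|>1\}$ and $n=[T/w(u)]$. As $u\to\infty$, we have $u\sim T^{-1/\alpha}a_n$. By homogeneity,
$$
S_n(u,h)\xrightarrow{\ d\ }\Pi^T(\Sigma f),
$$
where $\Pi^T$ is, given $\Lambda$, a Poisson process with mean measure $T\Lambda\nu^*$. Given $\Lambda$, the limit is a sum of $T$ i.i.d. integrable variables with mean $\Lambda\nu(f)=0$. The law of large numbers gives Proposition 3.7(c), and hence $\mathcal{EE}$. Theorem 4.1(i) completes the proof. ∎

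*Proof of Theorem 4.4.* Let $A_n(H)=r_n^{-1}\sum_{i=0}^{n-r_n}H(X_{i+1,i+r_n}/a_n)$, and let $A_n'(H)$ be the corresponding sum over disjoint blocks. Condition $\mathcal{AC}(r_n,a_n)$ holds by Theorem 4.3. Lemma 6.2 and (4.2) give
$$
\big(A_n(H),A'_n(H),N_n(sa_n)\big)\xrightarrow{\ d\ }\big(\Pi(H),\Pi(H),\Pi(\mathcal E_s)\big),\tag{6.8}
$$
jointly for finitely many $s>0$ and Lipschitz $H\in\mathcal A$. The approximations $H^\pm$ of Lemma 6.4, together with (1.1), extend this to all $H\in\mathcal A$.

For $k\ge1$ and $t\in\mathbb R$, put $s=k^{-1/\alpha}e^{t/\sqrt k}$ and
$$
\xi_{n,k}(t)=k^{-1/2}\big(A_n(H_s)-k\nu^*(H),\ A_n'(H_s)-k\nu^*(H),\ N_n(sa_n)-k\big).
$$
For fixed $k$, (6.8) gives a limit $\xi_{\infty,k}$ in $(\mathbb R^3)^{\mathbb Q}$.

The image of $\Pi$ under $x\mapsto k^{1/\alpha}x$ is a Poisson process with mean measure $k\nu^*$. Since $\nu^*(\mathcal E^2)<\infty$, dominated convergence gives $H_v\to H$ and $\mathcal E_v\to\mathcal E$ in $L^2(\nu^*)$ as $v\to1$. The classical central limit theorem therefore shows that $\xi_{\infty,k}$ converges in distribution, as $k\to\infty$, to
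$$
\xi(t)=\big(\mathbb G(H)-\alpha t\nu^*(H),\ \mathbb G(H)-\alpha t\nu^*(H),\ \mathbb G(\mathcal E)-\alpha t\big).
$$
Here $\mathbb G$ is the centered Gaussian process on $L^2(\nu^*)$ with covariance $\nu^*(HH')$.

Choose $\bar k_n\to\infty$ so slowly that, for all $k\le\bar k_n$, the Prokhorov distance between $\xi_{n,k}$ and $\xi_{\infty,k}$ is at most $1/k$. Then $\xi_{n,k_n}\to\xi$ in distribution in $(\mathbb R^3)^{\mathbb Q}$. The coordinates are monotone in $t$ and the limit is continuous. So the convergence also holds for the locally uniform topology in $t\in\mathbb R$.

Since $\hat u_n=\inf\{u:N_n(u)\le k_n\}$, it corresponds to the first $t$ at which the third coordinate is non-positive. This value converges, jointly with the process, to $\mathbb G(\mathcal E)/\alpha$. Substituting it into the first two coordinates gives the common limit $\mathbb G(H)-\nu^*(H)\mathbb G(\mathcal E)$. ∎

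### 6.7 Proof of Theorem 4.5

**Part (i).** Strong mixing implies ergodicity, so consistency implies $\mathcal{AC}$ by Theorem 4.1(ii). If $X$ has extremal index $\vartheta$, then $\mathcal{AC}$ holds by Lemma 3.4. It remains to derive the other two statements from $\mathcal{AC}$.

For the extremal index we use the classical blocking argument [Lea83]. Let $u=xa_n$ and cut the sample into $T$ blocks of length $[n/T]$. Deleting $[\sqrt n]$ observations from each block and using strong mixing gives
$$
\mathbb P(X^*_{1,n}\le u)=\big\{1-[n/T]\,w(u)\,\vartheta([n/T],u)\big\}^T+o(1).
$$
By (3.1) and a diagonal argument, $\lim_T\limsup_n|\vartheta([n/T],u)-\vartheta|=0$. So the left-hand side tends to $\exp(-\vartheta x^{-\alpha})$. In particular, $\mathcal M$ holds.

Next, let $h$ depend on the coordinates in $[-m,m]$, and put $l=[1/w(u)]$. Apart from at most $T$ terms, which are negligible as $u\to\infty$, the sum $S_{[T/w(u)]}(u,h)$ consists of $T$ consecutive block sums $D_1,\dots,D_T$ of length $l$. By the definition of the tail process, $\mathbb E[D_1]\to0$.

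Truncate the $D_i$ at $\pm M$ and apply the covariance inequality to non-adjacent blocks. With $\alpha_{\rm mix}$ denoting the strong mixing coefficients,
$$
\mathbb E\Big|\frac1T\sum_{i=1}^TD_i\Big|\le|\mathbb E D_1|+2\,\mathbb E[(|D_1|-M)_+]+M\Big\{\frac3T+4\alpha_{\rm mix}(l-2m)\Big\}^{1/2}.
$$
Let $u$, $T$ and $M$ tend to infinity in this order, using Lemma 6.1 for the second term. This gives Proposition 3.7(c), and hence $\mathcal{EE}$. Consistency follows from Theorem 4.1(i).

**Part (ii).** We verify (6.3). The hypothesis gives $\zeta_n\to1$ in probability. Fix $\delta$ and $T$, and take $T$ blocks of length $[n/T]-[\sqrt n]$, separated by gaps of length $[\sqrt n]$. The omitted indices contribute $o(k_n)$ in mean to $N_n(\delta u_n)$.

Let $(B_i,D_i)$ be the contribution of block $i$ to $\big(N_n(\delta u_n),S_n(\delta u_n,h)\big)/k_n$. Then $|D_i|\le B_i$, $\mathbb E B_i\to\delta^{-\alpha}/T$ and $\mathbb E D_i\to0$. The pairs are tight. By strong mixing, they are i.i.d. in every subsequential limit.

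Since $\sum_iB_i$ converges to the constant $\delta^{-\alpha}$, each $B_i$ converges to $\delta^{-\alpha}/T$ in probability, and therefore in $L^1$. So the limits of the $D_i$ are independent, centered and bounded by $\delta^{-\alpha}/T$. Every subsequential limit of $S_n(\delta u_n,h)/k_n$ thus has second moment at most $\delta^{-2\alpha}/T$. As $T$ is arbitrary, (6.3) follows. ∎

### 6.8 Proof of Theorem 4.6

**Construction.** Let $Z_j$ be i.i.d. with $\mathbb P(Z_0>u)=1/u$ for $u\ge1$. Take levels $1=t_0<t_1<\cdots$ tending to infinity. Let $\sigma^l=\{\sigma^l_j\}$, $l\ge0$, be stationary symmetric Markov chains on $\{0,1\}$ with switching probabilities $q_l\in(0,1/2)$. They are independent of each other and of $Z$. Set
$$
I_j=\sigma^l_j\quad\text{if }t_l\le Z_j<t_{l+1},\qquad X_j=\max\{Z_j,I_{j-1}Z_{j-1}\}.
$$
The series $X$ is a factor of a product of mixing processes, so it is ergodic.

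Given $Z$, each $I_j$ is a fair coin. A large $Z_j$ therefore produces one large value or two equal ones, each with probability $1/2$. Two large $Z_j$ in a fixed window have negligible probability. Hence $X$ is regularly varying with $\alpha=1$ and $\vartheta=2/3$.

With $p=1/u\le1$, we have exactly
$$
\mathbb P(X^*_{1,r}\le u)=(1-p)^r(1-p/2),\qquad w(u)=p(3-p)/2.
$$
Thus the extremal index is $2/3$, and $\vartheta(r,u)=2/3+O(1/r+r/u)$ with an absolute constant. So $X\in\mathcal C(C_0)$, where $C_0$ does not depend on the $t_l$ or the $q_l$.

Let $X^{[l]}$ be defined in the same way, except that $I_j=0$ whenever $Z_j\ge t_l$. Its law depends only on $t_0,\dots,t_l$ and $q_0,\dots,q_{l-1}$. It is strongly mixing, and its exceedances of $t_l$ are those of $Z$. So its extremal index and its candidate extremal index both equal $1$.

For $X^{[l]}$, we have $|\vartheta(r,u)-1|\le r/u$ if $u\ge t_l$, and $|\vartheta(r,u)-1|\le1\le t_lr/u$ otherwise. Hence $X^{[l]}\in\mathcal C(t_l)$.

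**Parts (i) and (ii).** Let $\hat\vartheta_n$ be any estimator that is consistent for all series of the form $X^{[l]}$. We choose the parameters recursively. Given $t_0,\dots,t_l$ and $q_0,\dots,q_{l-1}$, choose $n_l>l$ with
$$
\mathbb P\big(\hat\vartheta_{n_l}(X^{[l]})>5/6\big)>0.95.
$$
Then choose $t_{l+1}>t_l+1$ and $q_l$ such that $\mathbb P(Z^*_{0,n_l}\ge t_{l+1})<0.05$ and $(1-q_l)^{n_l}>0.9$.

With probability at least $0.45$, the chain $\sigma^l$ vanishes on $\{0,\dots,n_l\}$. If also $Z^*_{0,n_l}<t_{l+1}$, then the first $n_l$ observations of $X$ and of $X^{[l]}$ coincide. Consequently,
$$
\mathbb P\big(\hat\vartheta_{n_l}(X)>5/6\big)\ge0.35\qquad\text{for every }l,
$$
although $\vartheta=2/3$ for $X$. This proves (i).

By Theorem 4.5, the sliding blocks estimator with any admissible tuning is consistent for each $X^{[l]}$. So the same construction proves (ii).

**Part (iii).** For $1\le l\le n$, use block length $l$ and threshold $l^2$:
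$$
\hat\vartheta_{n,l}=\frac{\sum_{i=0}^{n-l}\mathbf 1\{X^*_{i+1,i+l}>l^2\}}{l\,\max\{1,N_n(l^2)\}}.
$$
Let $\hat l_n$ be the largest $l\le n$ such that $|\hat\vartheta_{n,l}-\hat\vartheta_{n,j}|\le5C/j$ for all $j\le l$.

By the ergodic theorem, almost surely $\hat\vartheta_{n,l}\to\vartheta(l,l^2)$ for every $l$. This limit is within $2C/l$ of $\vartheta$. So each fixed $l$ eventually satisfies the defining inequalities, and $\hat l_n\to\infty$. For every fixed $j$, it follows that
$$
\limsup_{n\to\infty}|\hat\vartheta_{n,\hat l_n}-\vartheta|\le7C/j\qquad\text{almost surely.}
$$
Letting $j\to\infty$ completes the proof. ∎

## References

[AN98] T. M. Adams and A. B. Nobel. On density estimation from ergodic processes. *Ann. Probab.* 26, 1998.

[BPS18] B. Basrak, H. Planinić and P. Soulier. An invariance principle for sums and record times of regularly varying stationary sequences. *Probab. Theory Related Fields* 172, 2018.

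[Bra05] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 2005.

[BS09] B. Basrak and J. Segers. Regularly varying multivariate time series. *Stochastic Process. Appl.* 119, 2009.

[BW22] G. Buriticá and O. Wintenberger. On the asymptotics of extremal $\ell^p$-blocks cluster inference. arXiv:2212.13521.

[ChK23] Z. Chen and R. Kulik. Asymptotic expansions for blocks estimators: PoT framework. arXiv:2309.03163.

[CK20] Y. Cissokho and R. Kulik. Estimation of cluster functionals for regularly varying time series: sliding blocks estimators. arXiv:2005.11378.

[DH95] R. A. Davis and T. Hsing. Point process and partial sum convergence for weakly dependent random variables with infinite variance. *Ann. Probab.* 23, 1995.

[DN21] H. Drees and S. Neblung. Asymptotics for sliding blocks estimators of rare events. *Bernoulli* 27, 2021.

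[DR10] H. Drees and H. Rootzén. Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* 38, 2010.

[Hsi91] T. Hsing. On tail index estimation using dependent data. *Ann. Statist.* 19, 1991.

[Kak43] S. Kakutani. Induced measure preserving transformations. *Proc. Imp. Acad. Tokyo* 19, 1943.

[KS11] R. Kulik and P. Soulier. The tail empirical process for long memory stochastic volatility sequences. *Stochastic Process. Appl.* 121, 2011.

[KS20] R. Kulik and P. Soulier. *Heavy-Tailed Time Series*. Springer, 2020.

[Lea83] M. R. Leadbetter. Extremes and local dependence in stationary sequences. *Z. Wahrsch. Verw. Gebiete* 65, 1983.

[Lep90] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[Mas82] D. M. Mason. Laws of large numbers for sums of extreme values. *Ann. Probab.* 10, 1982.

[MW16] T. Mikosch and O. Wintenberger. A large deviations approach to limit theory for heavy-tailed time series. *Probab. Theory Related Fields* 166, 2016.

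[NMK98] A. B. Nobel, G. Morvai and S. R. Kulkarni. Density estimation from an individual numerical sequence. *IEEE Trans. Inform. Theory* 44, 1998.

[PS18] H. Planinić and P. Soulier. The tail process revisited. *Extremes* 21, 2018.

[RS98] S. Resnick and C. Stărică. Tail index estimation for dependent data. *Ann. Appl. Probab.* 8, 1998.

[Smi88] R. L. Smith. A counterexample concerning the extremal index. *Adv. in Appl. Probab.* 20, 1988.

[SOS25] I. Scheffel, M. Oesting and G. Stupfler. Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789.

[SOS26] I. Scheffel, M. Oesting and G. Stupfler. Central limit theory for serial tail dependence estimators in heavy-tailed long memory linear time series. arXiv:2608.10944.
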